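\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\def\Prf{\smallskip\noindent{\bf Proof: }}
\def\endpf{\hfill$\blacksquare$\bigskip}
\def\fA{{\bf A}} \def\fX{{\bf X}} \def\fY{{\bf Y}} \def\fS{{\bf S}}
\def\cP{{\cal P}} \def\one{{\bf 1}}

\title{Constrained Cost-Coupled Stochastic Games\\
with Correlated Exogenous Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$-player games in which every player controls a finite local system, sees only that system, and minimizes an expected time-average cost under expected time-average constraints. Costs and constraints involve the states and actions of everybody. Altman et al.\ obtained an equilibrium when the local systems are independent and ergodic. Here each system is driven by a private exogenous signal: a finite Markov chain, or more generally a finite-valued process whose possible transitions have probabilities bounded away from zero. The signals of different players may have any joint law, stationary or not. We prove that an exact constrained Nash equilibrium exists under the Slater condition, provided that every maximal end component of every local system either cannot be left or carries a deterministic signal. All unichain and weakly communicating systems qualify. The structural condition is sharp: any local system that violates it is part of an unconstrained two-player game with no Nash equilibrium. The equilibrium we construct need not be stationary, and in general no stationary one exists.
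\end{abstract}

\section{Introduction}

A stochastic game describes self-interested agents who act repeatedly on a randomly evolving system. In many applications the system is a collection of local systems, one for each agent, and nobody sees the whole of it. A mobile terminal, for instance, knows its own channel and buffer and chooses its own power. The other terminals affect it through interference, which enters both its objective and its quality-of-service constraints.

Altman, Avrachenkov, Bonneau, Debbah, El-Azouzi and Menasche \cite{source} gave an existence theorem for constrained Nash equilibria in such {\it cost-coupled} games. They assume independent local state processes, ergodicity, and a strong Slater condition. Independence is a serious restriction, since neighbouring channels fade together and traffic streams react to the same events.

The games treated below have the following features.
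\begin{enumerate}
\item The finite local state of a player consists of an exogenous signal and a controlled component. The latter is driven by her own signals and actions.
\item Each signal process, taken alone, is a finite Markov chain or satisfies the weaker condition (\ref{ell}). The joint law of the signal processes is arbitrary.
\item A player observes her own local states and actions, and nothing else.
\item Her objective and her constraints are expected time averages of functions of all local states and actions.
\end{enumerate}

With independent, aperiodic, ergodic chains, stationary opponents matter only through their steady-state frequencies. A best response then solves a linear program, and the fixed point problem has finite dimension. This reduction is lost when the signals are dependent. The whole past of a player can be informative about the others, the time averages need not converge, and their upper limits are not continuous in the policies.

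We show that an exact constrained equilibrium nevertheless exists (Theorem \ref{main}). Besides the ordinary Slater condition we need one condition on the transition graph of each local system. Informally, a player must not be able to postpone an irreversible decision indefinitely while she keeps receiving random signals. This is weaker than the ergodicity assumption of \cite{source}, and no weaker condition on the individual local systems suffices (Theorem \ref{conv}). One part of the conclusion of \cite{source} is not retained, namely stationarity, which fails in this generality (Remark \ref{nostat}).

{\bf Related work.}
Constrained equilibria of fully observed Markov games were obtained in \cite{AS}, and zero-sum cost-coupled games were solved in \cite{AAMM}. Later work on the model of \cite{source} includes a characterization of stationary equilibria by mathematical programs \cite{SH}, an extension to denumerable state spaces \cite{Zhang}, and learning algorithms \cite{Et1,Et2}. These papers keep the chains independent. Power allocation games with partial channel information are studied in \cite{KMS}, within the class of stationary policies. For one controller, the constrained multichain problem goes back to \cite{HK}.

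Recent existence theorems for undiscounted games allow fully coupled dynamics. Neyman \cite{Ney} treats games with observed mixed actions, and Chatterjee and Lurie \cite{CL} treat weakly communicating games with public signals and actions. They obtain approximate equilibria without constraints, by punishing observed deviations. No deviation can be observed in our model. We know of no earlier theorem giving exact constrained average-cost equilibria for privately observed controlled chains with arbitrarily dependent signals.

Our proof attaches a finite game to every time interval and selects consecutive intervals by Ramsey's theorem. This device is due to Shmaya, Solan and Vieille \cite{SSV}, who used it to obtain $\epsilon$-equilibria of stopping games. Two further ingredients make it work here. One is a way of passing from one policy to another while asymptotically reproducing its joint law with {\it all} the signals. The other is a cyclic definition of the running averages, under which the boundary terms produced by the Lagrange multipliers telescope. End components and Lemma \ref{basic} are standard for Markov decision processes \cite{RV,dA}. The extremal-set argument in Lemma \ref{meet} is of a kind familiar from the theory of synchronizing automata; see e.g.\ \cite{Fr}.

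\section{The model and main result}

The players are $i=1,\ldots,N$. The data of player $i$ are as follows.
\begin{itemize}
\item $\fS_i$ is a finite set of {\bf signals}. It carries a directed graph, with edges written $s\to s'$, in which every vertex has an outgoing edge. The signal process $S_i=(S_i^1,S_i^2,\ldots)$ moves along the edges. We write $S_i^{1:t}=(S_i^1,\ldots,S_i^t)$ and require that, for some $\delta>0$,
\begin{equation}\label{ell}
P(S_i^{t+1}=s'\mid S_i^{1:t})\ge\delta\qquad\mbox{whenever } S_i^t\to s' .
\end{equation}
Every finite homogeneous Markov chain has this property.
\item $\fY_i$ is a finite set. A {\bf local state} is a pair $x=(s,y)\in\fS_i\times\fY_i$, and $\fA_i(x)$ is the finite nonempty set of actions available at $x$.
\item $\beta_i(y|s)$ is the law of the first controlled component given the first signal.
\item $\cP_i(y'|x,a,s')$ is the law of the next controlled component given the local state $x$, the action $a$ and the next signal $s'$.
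\item $c_i^j({\bf x},{\bf a})$, $j=0,\ldots,B_i$, are real immediate costs, depending on the local states and actions of all players. The numbers $V_i^j$, $j=1,\ldots,B_i$, are bounds.
\end{itemize}
The first four items, including the law of $S_i$, form the {\bf local model} of player $i$. A {\bf coupling} is any joint law of $\omega=(S_1,\ldots,S_N)$ with the given marginals. Condition (\ref{ell}) concerns the marginals only. For example, the signal of one player may reveal past or future signals of another. When every $\fS_i$ is a singleton we have the model of \cite{source}.

\medskip
{\bf Histories, information and policies.}
Let $X_i^t=(S_i^t,Y_i^t)$ and $A_i^t$ be the state and action of player $i$ at time $t$. Her history is $H_i^t=(X_i^1,A_i^1,\ldots,A_i^{t-1},X_i^t)$. A policy $u_i$ assigns to each history $h$ a distribution $u_i(\cdot|h)$ on the available actions. For a multi-policy $u=(u_1,\ldots,u_N)$, we write $[u_{-i}|v_i]$ for the result of replacing $u_i$ by $v_i$.

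The law $P^u$ of the play is defined by first drawing $\omega$. Given $\omega$, the trajectories of the players are independent, and that of player $i$ is generated from $S_i$ by $\beta_i$, $u_i$ and $\cP_i$. In particular
\begin{equation}\label{ci}
P^u(H_i^t=h\mid\omega)=q^{u_i}(h)\,\one\{S_i^{1:t}\mbox{ is the signal word of }h\},
\end{equation}
where $q^{u_i}(h)$ is the product of the factors $\beta_i,u_i,\cP_i$ along $h$. Thus $H_i^t$ and $\omega$ are conditionally independent given $S_i^{1:t}$.

We shall also describe policies by rules that make and remember private random draws. The conditional independence just noted extends to the draws made up to time $t$. Such a rule is equivalent to a policy (Kuhn's theorem). Indeed, the conditional law of the action given the history and $\omega$ is a function of the history alone, and using it as $u_i$ reproduces the law of the trajectory given $\omega$.

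\medskip
{\bf Costs and constraints.}
Put
\[
g_t^{i,j}(u)=E^u c_i^j(X^t,A^t),\qquad
C_T^{i,j}(u)=\frac1T\sum_{t=1}^T g_t^{i,j}(u),\qquad
C^{i,j}(u)=\limsup_{T\to\infty}C_T^{i,j}(u).
\]
We call $u$ {\it $i$-feasible} if $C^{i,j}(u)\le V_i^j$ for $j=1,\ldots,B_i$, and {\it strictly $i$-feasible} if all these inequalities are strict.

\begin{definition}
The policy $u_i$ is an optimal response against $u_{-i}$ if $u$ is $i$-feasible and $C^{i,0}(u)\le C^{i,0}([u_{-i}|v_i])$ whenever $[u_{-i}|v_i]$ is $i$-feasible. If this holds for every $i$, then $u$ is a constrained Nash equilibrium.
\end{definition}

{\bf End components.}
Let $\fX_i$ be the set of local states that have positive probability at some time under some policy. Other states are discarded. The {\it successors} of a pair $(x,a)$, with $x=(s,y)$, are the states $(s',y')$ such that $s\to s'$ and $\cP_i(y'|x,a,s')>0$.

For $M\subset\fX_i$ and $x\in M$, let $\fA_M(x)$ be the set of actions $a$ for which all successors of $(x,a)$ lie in $M$. A nonempty set $M$ is an {\it end component} if all these action sets are nonempty and the moves that they allow make $M$ strongly connected. The union of two intersecting end components is again one. Hence the maximal end components are disjoint. We call them {\it classes}.

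A class $M$ is {\it closed} if $\fA_M(x)=\fA_i(x)$ for all $x\in M$. A signal is {\it quiet} if only one infinite path of the signal graph starts from it. The signals occurring in a class form a strongly connected set that no edge leaves. So either all of them are quiet, in which case we call the class {\it quiet}, or none is.

\medskip
{\bf Assumptions.}
The hypotheses $\Pi_1$ (ergodicity) and $\Pi_2$ (strong Slater condition) of \cite{source} are replaced by the following.
\begin{itemize}
\item \underline{($\Pi_1'$) Structure:} In each local model, every class is closed or quiet.
\item \underline{($\Pi_2'$) Slater condition:} For every $i$ and every $u_{-i}$ there is a policy $v_i$ such that $[u_{-i}|v_i]$ is strictly $i$-feasible.
\end{itemize}
Assumption $\Pi_2'$ is the usual Slater condition for constrained games. In $\Pi_2$, both $v_i$ and the slack have to be independent of $u_{-i}$.

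\begin{thm}\label{main}
Assume $\Pi_1'$, and let the coupling, the costs and the bounds be arbitrary. There is a multi-policy $u$ with the following property: for each player $i$ such that $[u_{-i}|v_i]$ is strictly $i$-feasible for some $v_i$, the policy $u_i$ is an optimal response against $u_{-i}$. In particular, if $\Pi_2'$ holds as well, then $u$ is a constrained Nash equilibrium.

Each $u_i$ can be chosen to depend only on $t$, $S_i^{1:t}$ and $X_i^t$.
\end{thm}

\begin{thm}\label{conv}
Take any local model having a class that is neither closed nor quiet. There is a two-player game without constraints in which player 1 has this local model, the local model of player 2 satisfies $\Pi_1'$, and no Nash equilibrium exists.
\end{thm}

\begin{remark}{\rm
(i) Suppose that $S_i$ is a homogeneous Markov chain, so that $X_i$ is an ordinary Markov decision process (MDP). A terminal strongly connected component of its transition graph is a closed class. Two distinct classes would give a stationary policy with two recurrent sets. So a unichain MDP, as in $\Pi_1$, has exactly one class, and this class is closed. The same holds for a weakly communicating MDP.

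(ii) Any finite MDP can be written as $Y^{t+1}=f(Y^t,A^t,S^{t+1})$ with finite-valued i.i.d.\ noise $S$. Regard the noise as the signal. If the MDP is unichain, with class $M$, then the only class of the resulting local model is
\[
\{(s,f(y,a,s)):\ y\in M,\ a\in\fA(y),\ s\in\fS\}.
\]
Indeed, this set is closed and strongly connected. Every end component projects into $M$ and consists of successors of its own states, so it lies in this set. Theorem \ref{main} therefore applies to the chains of \cite{source} under {\it every} joint law of their driving noise sequences, when each player sees her own noise.

(iii) If $\fS_i$ is a singleton, then $\Pi_1'$ places no restriction on player $i$, and her policy in Theorem \ref{main} is Markov.
}\end{remark}

\begin{remark}\label{nostat}{\rm
Stationary equilibria need not exist. Let the local states be just the signals, each a sequence of fair coin tosses, coupled by $S_1^{t+1}=S_2^t$. Let player 2 pay 1 whenever her action differs from the state of player 1. Every Markov policy costs her $1/2$, while repeating her previous signal costs 0.

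The same cost defeats stationarity for independent unichain systems if periodicity is admitted. Let player 1 alternate deterministically between two states, and give player 2 a single state. Stationary policies cost $1/2$, and a suitable alternating policy costs 0. The stationarity assertion of \cite{source} should thus be read with aperiodicity included in $\Pi_1$.
}\end{remark}

\section{Proof of main result}

We assume $\Pi_1'$ throughout this section. We first show that one player can imitate a sequence of policies in turn, provided that the laws of their irreversible decisions converge (Proposition \ref{splice}). We then solve a finite game on each time interval (Proposition \ref{finite}). Finally we select the intervals and join the solutions.

\medskip
{\bf A single player.}
We drop the index $i$ until the end of the proof of Proposition \ref{splice}. A pair $(x,a)$, or its action $a$, is {\it internal} if $x$ lies in a class $M$ and $a\in\fA_M(x)$. Let $\alpha$ be the least positive entry of $\cP$, and put $p=\delta\alpha$. By (\ref{ell}) and (\ref{ci}), given all that the player has seen and drawn so far, each successor of the current pair is the next state with probability at least $p$.

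\begin{lemma}\label{basic}
The following hold under every policy.
\\ (i) Almost surely, $(X^t,A^t)$ is internal for all large $t$.
\\ (ii) Suppose that $Z\subset\fX$ contains no end component. Given any past, the probability of staying in $Z$ for the next $n|\fX|$ steps from a state of $Z$ is at most $(1-p^{|\fX|})^n$.
\end{lemma}

\Prf
(i) By the conditional Borel--Cantelli lemma, almost surely every successor of a pair that occurs infinitely often is visited infinitely often. After some time only such pairs occur. Hence the states visited infinitely often form an end component, and these pairs are internal for the class containing it.

(ii) Every nonempty $Z'\subset Z$ has a state at which each action has a successor outside $Z'$. Otherwise we could fix at each state of $Z'$ an action with all successors in $Z'$, and a terminal strongly connected component of the resulting graph would be an end component. Remove such states one at a time. This orders $Z$ so that every action leads, with probability at least $p$, to an earlier state or out of $Z$. So $Z$ is left within $|\fX|$ steps with probability at least $p^{|\fX|}$.
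\endpf

Let $\sigma$ be the first time at which the state lies in a closed class or has a quiet signal. By $\Pi_1'$ the remaining states contain no end component. Lemma \ref{basic}(ii) gives
\begin{equation}\label{tight}
\lim_{m\to\infty}\ \sup_u P^u(\sigma>m)=0 .
\end{equation}
Call a policy {\it $m$-settled} if, at all times $t\ge m/2$, it chooses an internal action whenever the state lies in a class. Under such a policy, a class occupied at a time $t\ge m/2$ is never left. Apply Lemma \ref{basic}(ii) to the states that lie in no class. Together with (\ref{tight}) this gives
\begin{equation}\label{eta}
\eta(m):=\sup_{u\ m\text{-settled}}P^u(\sigma>m,\mbox{ or $X^m$ lies in no class})\longrightarrow0 .
\end{equation}

Let $d_M$ be the period of the graph of internal moves on a class $M$. Choose $\phi:M\to\mathbb Z/d_M\mathbb Z$ that increases by one along every internal move. The {\it track} of $x\in M$ at time $t$ is the pair $(M,\ \phi(x)-t\bmod d_M)$. There are finitely many tracks, and internal actions preserve the track. By Lemma \ref{basic}(i) the track is eventually constant. Denote its final value by $\Theta$, and define the {\it label} of the trajectory by
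\[
\Lambda=(\sigma,\,S^{1:\sigma},\,X^\sigma,\,\Theta).
\]
Let $\kappa^u$ be the law of $\Lambda$ under $u$. It is an element of $\ell^1$ over the countable set of labels.

For a label $l=(n,w,x,\theta)$ with $P(S^{1:n}=w)>0$ we have
\begin{equation}\label{lab}
P^u(\Lambda=l\mid\omega)=\kappa^u(l)\,\frac{\one\{S^{1:n}=w\}}{P(S^{1:n}=w)} .
\end{equation}
To see this, it suffices to check that the left side is constant on $\{S^{1:n}=w\}$. If $x$ lies in a closed class, the event $\{\Lambda=l\}$ is determined by $H^n$, and (\ref{ci}) applies. If the signal of $x$ is quiet, then $w$ determines the player's whole signal sequence. By (\ref{lab}), the total variation distance between the laws of $(\omega,\Lambda)$ under $u$ and $v$ equals $\frac12\|\kappa^u-\kappa^v\|_1$.

\begin{lemma}\label{compact}
The set $K$ of all the laws $\kappa^u$ is compact in $\ell^1$. Each $\kappa\in K$ is produced by a rule that has an almost surely finite stopping time $\tau\ge\sigma$, relative to the player's observations and draws, such that $(X^t,A^t)$ is internal for all $t\ge\tau$.
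\end{lemma}

\Prf
The states with quiet signals form an ordinary finite MDP. Add to its state the time modulo a common multiple of the periods $d_M$. The track is then a function of the state of this {\it clocked MDP}. For a start from $x$ at time $n$, let $Q(n,x)$ be the convex hull of the laws of $\Theta$ under the finitely many deterministic stationary policies of the clocked MDP.

We claim that $Q(n,x)$ contains the law of $\Theta$ under every policy with this start. Take a real function $\psi$ on tracks. Use $\psi$ of the current track as immediate cost, and cost 0 outside the classes. By bounded convergence the expected average cost of any policy is $E\psi(\Theta)$. In a finite MDP, some deterministic stationary policy minimizes the expected average cost among all policies \cite[Chapter 9]{Put}. So no linear functional separates the law of $\Theta$ from $Q(n,x)$, which proves the claim.

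Now let $u^k$ be any sequence of policies. There are finitely many labels for each value of $\sigma$, so the laws $\kappa^{u^k}$ are tight by (\ref{tight}). Pass to a subsequence along which $\kappa^{u^k}\to\kappa$ in $\ell^1$ and $u^k(a|h)\to u(a|h)$ for all $a,h$. The probability of a given value $(n,w,x)$ of $(\sigma,S^{1:\sigma},X^\sigma)$ is a polynomial in finitely many action probabilities. Hence this triple has the same law under $u$ as under $\kappa$. If $(n,w,x)$ has positive mass and a quiet last signal, then $\kappa(\Theta\in\cdot\mid n,w,x)$ is a limit of points of $Q(n,x)$, and so lies in $Q(n,x)$.

Consider the rule that follows $u$ until time $\sigma$ and then acts as follows. If the signal at $\sigma$ is not quiet, the state is in a closed class; continue arbitrarily and set $\tau=\sigma$. Otherwise draw a deterministic stationary policy of the clocked MDP, with weights that yield $\kappa(\Theta\in\cdot\mid n,w,x)$, and follow it. In this case let $\tau$ be the first time from $\sigma$ on at which the clocked state is recurrent for the drawn policy. Every pair used from $\tau$ on occurs infinitely often, so it is internal by Lemma \ref{basic}(i).

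This rule produces $\kappa$. Thus $K$ is compact, and the second assertion follows by taking a constant sequence.
\endpf

Two trajectories driven by the same signals may be unable to meet, even inside one class. An example is the recursion $y'=y+s'\bmod2$. The next lemma describes a situation in which they do meet.

Let $x$ lie in a class $M$, and let $w$ be a possibly empty word of signals that can follow the signal of $x$. Let $F(x,w)\subset M$ be the nonempty set of states that can be reached from $x$ by internal actions while the signals spell $w$. Two states are {\it siblings} if they lie in a common set $F(x,w)$. Siblings have the same signal. They remain siblings when both are moved by internal actions under the same next signal.

\begin{lemma}\label{meet}
There are $L\ge1$ and $\gamma>0$ with the following property. Suppose that the player generates two trajectories from the same signals, and that their states at time $t$ are siblings. From time $t$ on, let them use independent private draws. Let the first choose uniformly among the internal actions, and let the second choose internal actions by any rule based on its own history. Then, given the past of both, their states coincide at time $t+L$ with probability at least $\gamma$.
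\end{lemma}

\Prf
Fix a class $M$. Choose $x_0\in M$ and $w_0$ for which $|F(x_0,w_0)|$ is maximal. Given $z\in M$, choose $w_1$ with $x_0\in F(z,w_1)$, and put $w_z=w_1w_0$. If $z$ and $z'$ both lie in $F(x,w)$, then
\[
F(x_0,w_0)\subset F(z,w_z)\subset F(x,ww_z).
\]
By maximality these three sets are equal. The last one contains $F(z',w_z)$. Therefore
\begin{equation}\label{incl}
F(z',w_z)\subset F(z,w_z)\qquad\mbox{for every sibling $z'$ of $z$.}
\end{equation}
This inclusion persists when $w_z$ is prolonged. So we may give all the words $w_z$, in all classes, the same length $L\ge1$.

Let the first trajectory be at $z$ and the second at $z'$. The next $L$ signals spell $w_z$ with probability at least $\delta^L$. Given this, the two continuations are independent, and by (\ref{incl}) the second ends in $F(z,w_z)$. The first ends at any prescribed point of $F(z,w_z)$ with probability at least $(\alpha/a_{\max})^L$, where $a_{\max}=\max_x|\fA(x)|$. Take $\gamma=(p/a_{\max})^L$.
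\endpf

Let $\Delta_t(u,v)$ be the total variation distance between the laws of $(\omega,X^t,A^t)$ under the policies $u$ and $v$. Recall that $\omega$ contains the signals of all players at all times.

\begin{proposition}\label{splice}
Let $t_1<t_2<\cdots$ satisfy $k/t_k\to0$, and write $k(t)=k$ for $t_k<t\le t_{k+1}$. Let $u^k$ be $t_k$-settled policies such that $\kappa^{u^k}$ converges in $\ell^1$. Then there is a policy $u$ with
\[
\lim_{T\to\infty}\frac1T\sum_{t=t_1+1}^T\Delta_t(u,u^{k(t)})=0 .
\]
\end{proposition}

\Prf
Let $\kappa$ be the limit. Take the rule and the stopping time $\tau$ given for $\kappa$ by Lemma \ref{compact}. The policy $u$ follows this rule before $\tau$. From $\tau$ on it uses only internal actions, chosen uniformly unless stated otherwise below. These later choices do not affect the law of $(\omega,\tau,\Lambda)$. In particular $\kappa^u=\kappa$.

We describe the play in {\it epoch} $k$, which consists of the times $t_k<t\le t_{k+1}$. Put $n=t_k+1$. If $\sigma\le n$ and $X^n$ lies in a class, let $\Lambda^n$ be the label with $\Theta$ replaced by the track at time $n$. Otherwise let $\Lambda^n$ be a dummy symbol. Then $\Lambda^n$ is a function of $H^n$. Under $u$ it equals $\Lambda$ on $\{\tau\le n\}$. Under $u^k$ it equals $\Lambda$ with probability at least $1-\eta(t_k)$. Let $\epsilon_k$ be the total variation distance between the laws of $(\omega,\Lambda^n)$ under $u$ and $u^k$. By (\ref{eta}) and (\ref{lab}),
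\[
\epsilon_k\le P^u(\tau>n)+\tfrac12\|\kappa-\kappa^{u^k}\|_1+\eta(t_k)\longrightarrow0 .
\]

At time $n$ the player draws a {\it virtual history} from the distribution
\[
P^{u^k}(H^n\in\cdot\mid S^{1:n},\Lambda^n),
\]
evaluated at her actual values of $S^{1:n}$ and $\Lambda^n$. If these values have probability zero under $u^k$, she conditions on $S^{1:n}$ alone. She continues the virtual trajectory through the epoch by simulating $u^k$ and $\cP$, with her actual signals and fresh private draws. Call the epoch {\it good} if $\tau\le n$ and her actual values have positive probability under $u^k$. The epoch fails to be good with probability at most $P^u(\tau>n)+\epsilon_k$.

In a good epoch the actual and virtual states at time $n$ are siblings. Indeed, the two histories share their signals, their values of $\sigma$ and $X^\sigma$, and their current track. If $X^\sigma$ lies in a closed class, both states lie in $F(X^\sigma,S^{\sigma+1:n})$. Otherwise the current signal is quiet, and the two states $z,z'$ lie in the same cyclic subset of one class $M$. For a large multiple of $d_M$ there are internal paths of that length from $z$ to $z$ and from $z$ to $z'$. They spell the same word, because the signal of $z$ is quiet.

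In a good epoch the player chooses uniformly among internal actions until the actual and virtual states coincide. For the rest of the epoch she plays the virtual action, and uses the actual transition as the virtual one. These actions are internal, since $u^k$ is $t_k$-settled. In other epochs the virtual trajectory does not influence her actions. This completes the definition of $u$.

Copying the actual transition does not change the conditional law of the virtual transition. Moreover, by (\ref{ci}), the law of $H^n$ given $(\omega,\Lambda^n)$ under $u^k$ is the one from which the virtual history was drawn. So one and the same kernel, applied to $(\omega,\Lambda^n)$, generates the virtual trajectory under $u$ and the true trajectory under $u^k$, up to time $t_{k+1}$. The joint laws of these two trajectories with $\omega$ are therefore within $\epsilon_k$ of each other. Lemma \ref{meet} now gives, for $t$ in epoch $k$,
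\[
\Delta_t(u,u^k)\le P^u(\tau>n)+2\epsilon_k+(1-\gamma)^{\lfloor(t-n)/L\rfloor}.
\]
The first two terms tend to zero with $k$. The last one sums to at most $L/\gamma$ over each epoch. Since $k/t_k\to0$, the proposition follows.
\endpf

{\bf A finite game for each interval.}
We return to $N$ players. Subtract $V_i^j$ from $c_i^j$ for $j\ge1$ and rescale, so that $V_i^j=0$ and $|c_i^j|\le1$. The players are independent given $\omega$. Changing one policy at a time, we get
\begin{equation}\label{lip}
|g_t^{i,j}(u)-g_t^{i,j}(v)|\le2\sum_{l=1}^N\Delta_t(u_l,v_l).
\end{equation}

Fix integers $1\le m<n$. For $m<T\le n$ define the {\it cyclic average}
\begin{equation}\label{cyc}
R_T^{i,j}(u)=\frac mT\cdot\frac1{n-m}\sum_{t=m+1}^n g_t^{i,j}(u)
+\frac1T\sum_{t=m+1}^T g_t^{i,j}(u).
\end{equation}
This is the running average at time $T$ when each of the first $m$ costs is replaced by the mean cost over $(m,n]$. That mean equals $R_n^{i,j}(u)$. Also $|R_T^{i,j}|\le1$.

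\begin{proposition}\label{finite}
There are a multi-policy $u$ with $m$-settled components, numbers $r_i\in[-1,1]$, and probability distributions $\nu_i$ on $\{0,\ldots,B_i\}\times\{m+1,\ldots,n\}$ such that, with $\lambda_i^j=\sum_T\nu_i(j,T)$, the following hold for each $i$.
\\ (i) $R_T^{i,0}(u)\le r_i$ for all $T$.
\\ (ii) If $\lambda_i^0>1/(m+1)$, then $R_T^{i,j}(u)\le0$ for all $j\ge1$ and all $T$.
\\ (iii) $\sum_{j,T}\nu_i(j,T)R_T^{i,j}([u_{-i}|v_i])\ge\lambda_i^0r_i$ for every $m$-settled $v_i$.
\end{proposition}

\Prf
Consider a game with $2N$ players. Player $i$ chooses a mixture of the finitely many deterministic $m$-settled policies for the first $n$ stages. An additional player $i'$ chooses an array $\mu_i\ge0$ in the polytope
\[
\sum_T\mu_i(0,T)=1,\qquad\sum_{j\ge1}\sum_T\mu_i(j,T)\le m .
\]
Player $i$ minimizes, and player $i'$ maximizes, the quantity
\[
J_i=\sum_{j,T}\mu_i(j,T)R_T^{i,j}(u).
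\]
This is the mixed extension of a finite game, so it has an equilibrium $(u,\mu)$ by Nash's theorem \cite{Nash}. By Kuhn's theorem the mixed strategies of player $i$ are equivalent to her $m$-settled policies for $n$ stages. We extend $u_i$ beyond time $n$ in any $m$-settled way.

Put $r_i=\max_TR_T^{i,0}(u)$, which gives (i). Let $\nu_i$ be $\mu_i$ divided by its total mass, so that this mass is $1/\lambda_i^0$. If some $R_T^{i,j}(u)$ with $j\ge1$ is positive, optimality for $i'$ forces the total mass to be $m+1$. This gives (ii). Player $i'$ can obtain $r_i$, so $J_i\ge r_i$ at the equilibrium. Player $i$ cannot lower $J_i$, and (iii) follows.
\endpf

\noindent{\bf Proof of Theorem \ref{main}:}

{\it Step 1: choice of the intervals.}
For each pair $m<n$ fix objects as in Proposition \ref{finite}. Put
\[
\rho_i^j=\sum_T\nu_i(j,T)\frac mT,\qquad
\xi(m,n)=\bigl(\kappa^{u_i},\ r_i,\ \lambda_i^j,\ \rho_i^j,\ R_n^{i,j}(u)\bigr)_{i,j}.
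\]
By Lemma \ref{compact}, all the points $\xi(m,n)$ lie in one compact metric space.

Ramsey's theorem \cite{Ramsey} states that if the pairs from an infinite set are coloured with finitely many colours, then some infinite subset has all its pairs of one colour. Apply it repeatedly, using finite partitions of our compact space into sets of diameter at most $1/k$. We obtain infinite sets $I_1\supset I_2\supset\cdots$ of positive integers such that the values of $\xi$ on pairs from $I_k$ are within $1/k$ of each other. Choose $t_k\in I_k$ with $t_{k+1}\ge(k+1)t_k$. Then $\xi(t_k,t_{k+1})$ is a Cauchy sequence, so it converges.

Denote by $u^k$, $\nu_i^k$ and $R_{k,T}^{i,j}$ the objects attached to $(t_k,t_{k+1})$. From now on $r_i$, $\lambda_i^j$ and $\rho_i^j$ denote the {\it limits} of the corresponding coordinates of $\xi(t_k,t_{k+1})$. For each $i$, let $u_i$ be the policy that Proposition \ref{splice} builds from the sequence $(u_i^k)_k$.

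\smallskip
{\it Step 2: true and cyclic averages.}
Fix $i$ and an arbitrary policy $v_i$. Let $v_i^k$ act as $v_i$ does, with one exception: at times $t\ge t_k/2$, a non-internal action drawn at a state of a class is replaced by an internal one. Then $v_i^k$ is $t_k$-settled. The two trajectories can be coupled to agree until the first replacement. By Lemma \ref{basic}(i),
\[
\sup_t\Delta_t(v_i,v_i^k)\le P^{v_i}\bigl((X_i^t,A_i^t)\mbox{ is not internal for some }t\ge t_k/2\bigr)\longrightarrow0 .
\]

Let $(\pi,\pi^k)$ stand either for $(u,u^k)$ or for $([u_{-i}|v_i],[u^k_{-i}|v_i^k])$. In both cases, Proposition \ref{splice} and (\ref{lip}) give
\[
\frac1T\sum_{t=t_1+1}^T\bigl|g_t^{i,j}(\pi)-g_t^{i,j}(\pi^{k(t)})\bigr|\longrightarrow0 .
\]
Below, $o(1)$ denotes terms that tend to zero as $k\to\infty$, uniformly over $t_k<T\le t_{k+1}$. Split the sum defining $C_T^{i,j}(\pi)$ at $t_k$ and compare with (\ref{cyc}). This yields
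\[
C_T^{i,j}(\pi)=R_{k,T}^{i,j}(\pi^k)+\frac{t_k}T\Bigl(C_{t_k}^{i,j}(\pi)-R_{k,t_{k+1}}^{i,j}(\pi^k)\Bigr)+o(1).
\]
Take $T=t_{k+1}$. Since $t_k/t_{k+1}\to0$, we get
\begin{equation}\label{endpt}
C_{t_{k+1}}^{i,j}(\pi)=R_{k,t_{k+1}}^{i,j}(\pi^k)+o(1).
\end{equation}
Substituting this back, we obtain for $t_k<T\le t_{k+1}$
\begin{equation}\label{key}
C_T^{i,j}(\pi)=R_{k,T}^{i,j}(\pi^k)+\frac{t_k}T\Bigl(C_{t_k}^{i,j}(\pi)-C_{t_{k+1}}^{i,j}(\pi)\Bigr)+o(1).
\end{equation}

\smallskip
{\it Step 3: the costs of $u$.}
The sequence $R_{k,t_{k+1}}^{i,j}(u^k)$ converges, being a coordinate of $\xi(t_k,t_{k+1})$. By (\ref{endpt}), $C_{t_k}^{i,j}(u)$ converges too. So (\ref{key}) reduces to $C_T^{i,j}(u)=R_{k,T}^{i,j}(u^k)+o(1)$. If $\lambda_i^0>0$, the hypothesis of Proposition \ref{finite}(ii) holds for all large $k$. Parts (i) and (ii) of that proposition therefore give
\begin{equation}\label{upper}
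C^{i,0}(u)\le r_i,\qquad\mbox{and, if }\lambda_i^0>0,\quad C^{i,j}(u)\le0\ \mbox{ for all }j\ge1 .
\end{equation}

\smallskip
{\it Step 4: the costs of a deviation.}
Let $\pi=[u_{-i}|v_i]$, and put $b_k=\sum_j\rho_i^jC_{t_k}^{i,j}(\pi)$. Average (\ref{key}) with the weights $\nu_i^k$. Proposition \ref{finite}(iii) and the convergence in Step 1 give
\[
\sum_{j,T}\nu_i^k(j,T)\,C_T^{i,j}(\pi)\ \ge\ \lambda_i^0r_i+b_k-b_{k+1}+o(1).
\]
Only times $T>t_k$ occur on the left, so the left side is at most $\sum_j\lambda_i^jC^{i,j}(\pi)+o(1)$. The sequence $b_k$ is bounded, hence $\limsup_k(b_k-b_{k+1})\ge0$. We conclude that
\begin{equation}\label{fj}
\sum_{j=0}^{B_i}\lambda_i^j\,C^{i,j}([u_{-i}|v_i])\ \ge\ \lambda_i^0r_i\qquad\mbox{for every policy }v_i .
\end{equation}

\smallskip
{\it Step 5: conclusion.}
Suppose that some $[u_{-i}|v_i]$ is strictly $i$-feasible. The numbers $\lambda_i^j$ are nonnegative and sum to one. If $\lambda_i^0$ were zero, the left side of (\ref{fj}) would be negative for this $v_i$, and the right side zero. Hence $\lambda_i^0>0$, and $u$ is $i$-feasible by (\ref{upper}). For every $i$-feasible $[u_{-i}|v_i]$, (\ref{fj}) and (\ref{upper}) give
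\[
C^{i,0}([u_{-i}|v_i])\ge r_i\ge C^{i,0}(u).
\]
Thus $u_i$ is an optimal response.

Finally, following Derman and Strauch \cite{DS}, replace each $u_i$ by the policy that plays $a$ with probability $P^{u_i}(A_i^t=a\mid S_i^{1:t},X_i^t)$. By (\ref{ci}) and induction on $t$, this leaves the law of $(\omega,X_i^t,A_i^t)$ unchanged. By (\ref{lip}) it changes no cost, with or without a deviation.
\endpf

\begin{remark}{\rm
(i) Inequality (\ref{fj}) is a Fritz John condition. It holds for every player, with no Slater assumption.

(ii) The immediate costs were used only through their boundedness, the bound (\ref{lip}), and the multilinearity of $g_t^{i,j}$ in the mixed policies for the first $t$ stages. So Theorem \ref{main} also holds for uniformly bounded measurable costs $c_i^j(t,\omega,{\bf x},{\bf a})$.
}\end{remark}

\section{Proof of the converse}

The idea is to make the player bet on an event that her signals reveal only in the limit.

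\medskip
\noindent{\bf Proof of Theorem \ref{conv}:}
Let $M$ be a class of player 1 that is neither closed nor quiet, and let $\fS_M$ be its set of signals. No edge leaves $\fS_M$, and none of its vertices is quiet. So a path that enters $\fS_M$ passes infinitely often through vertices with at least two outgoing edges. By (\ref{ell}), each such path has probability zero.

Enumerate as $Z_1,Z_2,\ldots$ the cylinders of positive probability defined by finite signal words that end in $\fS_M$. The law of $S_1$ has no atoms on them. Choose disjoint Borel sets $Z_k^+,Z_k^-\subset Z_k$, each of probability $e_k>0$, with $e_{k+1}\le e_k/4$. Put
\[
N_k=\bigcup_{l>k}(Z_l^+\cup Z_l^-),\qquad D=\bigcup_k(Z_k^+\setminus N_k).
\]
Then $P(N_k)\le2e_k/3$. The set $D$ contains $Z_k^+\setminus N_k$ and is disjoint from $Z_k^-\setminus N_k$. Hence $0<P(D|Z_k)<1$ for all $k$. By (\ref{ci}), under any policy,
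\begin{equation}\label{split}
0<P(D\mid h)<1
\end{equation}
for each history $h$ of positive probability whose last signal lies in $\fS_M$.

Let $b=-1$ on $D$ and $b=1$ off $D$. Player 2 has one action, one value of the controlled component, zero cost, and the constant signal $S_2^t=b$. Her two classes are closed. The cost of player 1 is $c_1^0=s_2\,\one\{x_1\in M\}$. Let $G$ be the event that $X_1^t\in M$ for all large $t$. Lemma \ref{basic}, whose proof does not use $\Pi_1'$, shows that $C^{1,0}=E[b\,\one_G]$. We prove that player 1 has no optimal policy.

Consider a history $h$ of positive probability that ends in $M$. For every continuation,
\begin{equation}\label{bet}
E[b\,\one_G\mid h]\ge-P(D\mid h),
\end{equation}
with equality only if $G=D$ almost surely on $h$. This bound can be approached, as follows. Use internal actions until a late time $n$. If $P(D|S_1^{1:n})>1/2$, keep doing so forever. Otherwise choose uniformly among all actions forever. In the latter case the states visited infinitely often almost surely form a set that no action leaves. Such a set cannot lie in $M$, which is strongly connected and not closed, so $G$ fails. Thus $G=\{P(D|S_1^{1:n})>1/2\}$ almost surely on $h$. By L\'evy's zero--one law the conditional cost tends to $-P(D|h)<0$ as $n\to\infty$.

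Suppose that $u_1$ is optimal. Since $M$ is reachable, the preceding paragraph provides a policy of negative cost. So some history $h$ ending in $M$ has positive probability under $u_1$. Equality must hold in (\ref{bet}), since otherwise $u_1$ could be improved after $h$. By (\ref{split}), we get $0<P(G|h')<1$ for $h'=h$ and for every extension $h'$ of $h$ that has positive probability.

Let $M'$ consist of $M$ and of the last states of these histories $h'$. An action used with positive probability at such an $h'$ has all its successors in $M'$. These actions lead from the last state of $h$ to every state of $M'\setminus M$. They also lead from each such state back to $M$, because $P(G|h')>0$. Together with the internal actions of $M$, they make $M'$ an end component. By maximality $M'=M$. But then $P(G|h)=1$, a contradiction.
\endpf

\begin{remark}{\rm
Two other hypotheses cannot simply be dropped.

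(i) {\it The dependence is exogenous.} If actions may influence how the local chains are coupled, even approximate equilibria can fail to exist. We hide in such a coupling the classical game of naming the larger integer. Two players have local states in $\mathbb Z/6\mathbb Z$ and the actions ``wait'' and ``stop''. Let $T_i$ be the first time at which player $i$ stops. Let $\zeta^t\in\mathbb Z/6\mathbb Z$ encode the situation before time $t$: nobody has stopped, only 1, only 2, both with 1 later, both with 2 later, or both at once. Draw $X_1^t$ uniformly and independently of the past, and put $X_2^t=\zeta^t-X_1^t$. This is a finite stochastic game. Each local state is uniform and independent of the past, so the law of $T_i$ depends on $u_i$ alone.

A player pays $-1$, and her opponent pays $1$, when she is the only one or the later one to have stopped. Otherwise both pay 0. Since $\zeta^t$ is eventually constant, the two average costs sum to zero. Yet stopping first at time $n$ costs player $i$ at most $-1+2P(n\le T_{3-i}<\infty)$, which tends to $-1$. So there is no $\epsilon$-equilibrium with $\epsilon<1$.

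(ii) {\it The inequalities in $\Pi_2'$ are strict.} Take two players with one state each and actions $a_1,a_2\in\{0,1\}$. Let $c_1^0=-a_1$, $c_1^1=a_1a_2$, $V_1^1=0$ and $c_2^0=a_2(\frac12-a_1)$. Always playing 0 is feasible for player 1 against every policy. In an equilibrium the expected frequency of $a_1a_2=1$ would be zero. Player 2 can secure cost 0, so she would use action 1 with frequency zero. Player 1 would then use action 1 with frequency one, and player 2 would gain by always playing 1. Hence no equilibrium exists.
}\end{remark}

\end{document}
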